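# Policy Gradient for Markov Risk Measures and KL-Soft Robust MDPs: Classification, Hedging, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient needs an objective without spurious local maxima, and a way to evaluate that objective from sampled trajectories. Under risk aversion either can fail. We characterize when each holds, for risk measures that are continuous in the nominal transition law.

For law-invariant coherent Markov risk measures we prove an all-or-nothing law. Expectiles are gradient dominated. Every other such measure has an MDP in which continuous ascent from the uniform policy attains an arbitrarily small fraction of the optimal value. Among jointly convex penalties satisfying a locality condition, gradient domination holds exactly for KL reweighting followed by transport.

We then show that the KL-soft robust value of Zhang, Hu and Li is the maximum, over a critic, of a concave expectation under the *nominal* model. Among law-invariant convex risk measures, only this one and the mean allow tight lower bounds to be certified from a number of trajectories independent of the state space. The formula yields a globally convergent policy gradient method that needs neither a generative model nor Bellman completeness. It requires approximately realizable Q-functions and a start distribution covering one occupancy measure. Its sample complexity is polynomial when the product of the risk parameter and the effective horizon is fixed.

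## 1 Introduction

A policy trained in one model is usually deployed in a slightly different one. Robust Markov decision processes (RMDPs) address this by letting an adversary alter the transitions (Iyengar, 2005; Nilim and El Ghaoui, 2005). Markov risk measures address it by replacing each conditional expectation with a risk measure (Ruszczyński, 2010). In large problems one would like to optimize either criterion by policy gradient.

Two obstacles stand in the way. The first concerns the landscape. Expected return is gradient dominated (Agarwal et al., 2021), but Huang et al. (2021) showed that Markov coherent risk need not be. This led Zhang, Hu and Li (2024) to a formulation that treats the policy's own randomization risk-neutrally. Their criterion equals a soft RMDP value and is always gradient dominated. These results leave open which risk measures need the repair, and how bad the failure is for each of them.

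The second obstacle concerns sampling. The gradient of the repaired criterion is an expectation under the worst-case model, while the data come from the nominal one. Zhang et al. (2024, Remark 4) identify this difficulty, especially when no generative model is available, and turn to fitted value iteration under Bellman completeness. It is natural to ask whether any robust value can be optimized directly from nominal trajectories.

**Our Contributions:** We answer these questions for risk measures that are continuous in the nominal law.

- **Classification.** A law-invariant coherent Markov risk measure is either an expectile, and gradient dominated, or has local maxima that lose almost all of the optimal value (Theorem 1). For local, jointly convex penalties, the gradient dominated measures are exactly the compositions of a KL penalty with a transport cost (Theorem 2).
- **Hedging.** The KL-soft robust value is the maximum of a nominal expectation that is concave in a critic (Theorem 3). Every critic, however inaccurate, therefore gives a valid lower bound. Apart from the mean, no other law-invariant convex risk measure admits tight certificates at a cost independent of the number of states (Theorem 4).
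- **Sample complexity.** For the KL penalty with $\beta/(1-\gamma)$ fixed, a policy gradient method finds a near-optimal policy from polynomially many nominal episodes (Theorem 5). It assumes approximate realizability and coverage of the saddle-point occupancy.

Further related work and all proofs are in the appendix.

## 2 Problem Settings and Preliminaries

**Markov Decision Processes.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, nominal transitions $P_{s,a}$, rewards in $[0,1]$, a discount $\gamma\in[1/2,1)$ and an initial law $\rho$. Policies are stationary. We write $H=1/(1-\gamma)$ and $V(\rho)=\mathbb E_{s\sim\rho}V(s)$.

**Convex Risk Measures.** We work with the certainty equivalent $U=-\sigma$ of a convex risk measure $\sigma$ with conjugate penalty $D$:
$$U(P,V)=\min_Q\{\mathbb E_QV+D(Q,P)\}.$$
It is monotone and concave in $V$, and $U(P,V+c)=U(P,V)+c$. Hence it is 1-Lipschitz in the sup norm. It is *coherent* if it is also positively homogeneous.

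We need one risk measure to act on many MDPs. Fix infinitely many disjoint finite sets, called *cells*, and let each state space be a finite union of cells.

**Assumption 1.** (i) $U(P,0)=0$. (ii) *Locality:* $U(P,V)$ depends only on the values of $V$ in cells charged by $P$. (iii) $U(\cdot,V)$ is continuous on every finite simplex.

This assumption is in force throughout. With singleton cells it covers CVaR, and $\phi$-divergence penalties and balls for finite superlinear $\phi$. It covers Wasserstein penalties and balls when the cells are metric spaces at infinite distance from one another.

We call $U$ *law-invariant* if the cells are singletons and $U(P,V)=U(\text{law of }V\text{ under }P)$ comes from a law-invariant convex risk measure on an atomless probability space. In that case
$$U(\mathbb E[X\mid\mathcal G])\ge U(X)\quad\text{for every }\sigma\text{-field }\mathcal G\tag{1}$$
(Jouini et al., 2006; Föllmer and Schied, 2016, Section 4.5).

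**Example 1.** The *entropic* certainty equivalent is $\mathrm{Ent}_\beta(P,V)=-\beta^{-1}\log\mathbb E_Pe^{-\beta V}$, with penalty $\beta^{-1}\mathrm{KL}$. We set $\mathrm{Ent}_0(P,V)=\mathbb E_PV$.

**Example 2.** The *expectile* of index $k\in[1,\infty)$ is the root $m$ of $\mathbb E_P(V-m)_+=k\,\mathbb E_P(V-m)_-$. It is coherent.

**Markov Risk Measures and Soft RMDPs.** Let $P^\pi_s=\sum_a\pi(a|s)P_{s,a}$. For state-dependent rewards, the *Markov risk measure* is the fixed point
$$W^\pi(s)=[\mathcal T^\pi W^\pi](s):=r(s)+\gamma U(P_s^\pi,W^\pi),$$
and $W^\star=\sup_\pi W^\pi$. The value of Zhang et al. (2024) is instead
$$V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),\qquad Q^\pi(s,a)=r(s,a)+\gamma U(P_{s,a},V^\pi).$$
By their Theorem 2, $V^\pi$ is the value of the soft RMDP with penalty $D$, and a deterministic policy $\pi^\star$ attains $V^\star=\sup_\pi V^\pi$ at all states. All these values lie in $[0,H]$.

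## 3 Policy Gradient for Markov Risk Measures

In this section $\rho_{\min}=\min_s\rho(s)>0$, so exploration is not an issue.

**Definition 1.** $U$ is *trap-free* if, in every MDP, every local maximizer of $\pi\mapsto W^\pi(\rho)$ is global. It is *gradient dominated* with constant $\kappa$ if, in every MDP, each $\pi$ has a $\pi'$ such that
$$W^{(1-t)\pi+t\pi'}(\rho)-W^\pi(\rho)\ \ge\ t\,\frac{\rho_{\min}}{\kappa H}\big(W^\star(\rho)-W^\pi(\rho)\big),\qquad t\in[0,1].\tag{2}$$

Gradient domination implies trap-freeness. At points of differentiability, (2) gives the usual inequality for the direct parameterization.

**Lemma 1.** $U$ is trap-free if and only if, for all $V,P_0,P_1$ and $t\in(0,1]$,
$$U(P_1,V)>U(P_0,V)\ \Longrightarrow\ U((1-t)P_0+tP_1,V)>U(P_0,V).\tag{3}$$

Condition (3) is very rigid.

**Theorem 1 (All-or-nothing law).** Let $U$ be law-invariant and coherent.

1. If $U$ is the expectile of index $k$, it is gradient dominated with $\kappa=k$.
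2. Otherwise, for every $\varepsilon\in(0,1/2)$ and all $\gamma$ close enough to 1, there is an MDP with uniform $\rho$ in which $W^\star(\rho)\ge(1-\varepsilon)H$ and a local maximizer has value at most $\varepsilon H$. Moreover, every continuous path of policies that starts at the uniform policy and never decreases $W^\pi(\rho)$ stays at value at most $\varepsilon H$. The number of states does not depend on $\gamma$.

Part 2 applies however close $U$ is to the mean. For example, it applies to a KL ball of any positive radius.

Robust reinforcement learning also uses penalties that are neither coherent nor law-invariant. Divergences, transport costs and the indicators of their balls all have $D(Q,P)$ jointly convex. The next theorem classifies such penalties.

**Theorem 2 (Jointly convex penalties).** If $D$ is jointly convex, the following are equivalent.

- (a) $U$ is trap-free.
- (b) $U$ is gradient dominated, with a constant depending only on $U$ and $\gamma$.
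- (c) For some $\beta\in[0,\infty)$ and all $P,V$,
$$U(P,V)=\mathrm{Ent}_\beta(P,\widetilde V),\qquad \widetilde V(s):=U(\delta_s,V).\tag{4}$$

In this case one can take $\kappa=1+\beta H$.

Formula (4) is generated by the penalty
$$\inf\Big\{\beta^{-1}\mathrm{KL}(R\|P)+\sum_sR(s)D(K_s,\delta_s)\ :\ \sum_sR(s)K_s=Q\Big\},$$
where $\beta=0$ forces $R=P$. The adversary first reweights the successors at a KL price. It then moves each successor separately, at a weak transport cost in the sense of Gozlan et al. (2017).

**Remark 1 (Consequences).** With singleton cells, $\widetilde V=V$. Thus KL is the only nontrivial trap-free $\phi$-divergence penalty under Assumption 1. For hard uncertainty sets $\mathcal P(P)$ with convex graph, homogeneity forces $\beta=0$, so they are trap-free exactly when $\mathcal P(P)=\sum_sP(s)\mathcal P(\delta_s)$.

Formula (4) also says that a transform of the robust backup is a nominal expectation. This is the property behind the fitted-Z iteration of Zhang et al. (2024). By Theorem 2, a benign landscape already forces it.

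## 4 Equivalence of KL-Soft RMDPs and Hedged Nominal Objectives

We now consider $V^\pi$ with $U=\mathrm{Ent}_\beta$ and $\beta>0$. Put
$$B=\beta H,\qquad v^\pi=\beta V^\pi,\qquad q^\pi=\beta Q^\pi,$$
so that $v^\pi,q^\pi\in[0,B]$. The worst-case kernel is $\widehat P^\pi_{s,a}(s')\propto P_{s,a}(s')e^{-v^\pi(s')}$.

An *episode* starts at $s_0\sim\mu$, follows $\pi$, and ends at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. We write $\mathbb E$ for nominal episodes and $\widehat{\mathbb E}$ for episodes under $\widehat P^\pi$.

For a critic $f:\mathcal S\times\mathcal A\to\mathbb R$, let $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and define
$$S_t^f=\sum_{i<t}\Big(\frac{f(s_i,a_i)-\beta r(s_i,a_i)}{\gamma}-f(s_{i+1},\pi)\Big),\qquad \ell_f=e^{S_T^f}-f(s_0,\pi).$$
The loss $\ell_f$ is convex in $f$ and is computed from one nominal episode.

**Theorem 3 (Hedging formula).** Let $J(\pi,f)=1-\mathbb E\ell_f$ and $\Delta_t=S_t^f-S_t^{q^\pi}$. For every $\pi$ and $f$,
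$$\beta V^\pi(\mu)-J(\pi,f)=\widehat{\mathbb E}\big[e^{\Delta_T}-1-\Delta_T\big]\ge0.\tag{5}$$
Consequently
$$\beta V^\pi(\mu)=\max_fJ(\pi,f),\qquad \beta V^\star(\mu)=\max_{\pi,f}J(\pi,f),$$
and $f=q^\pi$ attains the first maximum.

The max-min problem has become a joint maximization by actor and critic under the nominal model. To see why we call this hedging, set $\gamma=1$ formally. Up to boundary terms, $-S_t^f$ is then the sum of $\beta r(s_i,a_i)-[f(s_i,a_i)-f(s_i,\pi)]$. The bracket is a fair bet on the agent's own action. Choosing the bet optimally removes the risk that the policy's randomization creates.

One might hope for similar certificates under other penalties. To rule them out, we allow arbitrary advice in place of a critic.

**Definition 2.** $U$ is *certifiable* if for every $\gamma$ and $\varepsilon>0$ there are an integer $N$ and an algorithm with the following property. The algorithm receives $\mathcal S,\mathcal A,r,\mu,\pi$, some advice, and $N$ independent nominal trajectories, and returns a number $Z$. In every MDP and for every $\pi$:

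1. for all advice, $\Pr(Z\le V^\pi(\mu)+\varepsilon)\ge2/3$;
2. for some advice, $\Pr(Z\ge V^\pi(\mu)-\varepsilon)\ge2/3$.

The advice may even be a full description of $P$, but the algorithm cannot trust it.

**Theorem 4 (Uniqueness of the KL penalty).** A law-invariant $U$ is certifiable if and only if $U=\mathrm{Ent}_\beta$ for some $\beta\in[0,\infty)$.

## 5 Learning the KL-Soft RMDP from Nominal Trajectories

Fix $B>0$. Below, $C_B$ denotes constants that depend only on $B$.

### 5.1 Hedged Policy Gradient

The algorithm alternates a critic fit with a conditional gradient step, as in conservative policy iteration (Kakade and Langford, 2002).

**Algorithm 1: Hedged Policy Gradient**

1. **Input:** a class $\mathcal F$, a start law $\mu$, integers $K,N$, and $\alpha,\xi\in(0,1]$. Let $\pi_0$ be uniform.
2. For $k=0,\dots,K-1$:
   - Collect $N$ nominal episodes of $\pi_k$.
   - Let $f_k$ minimize their average loss $\ell_f$ over $\mathcal F$.
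   - Let $\bar\pi_k$ act uniformly with probability $\xi$, and greedily for $f_k$ otherwise.
   - Set $\pi_{k+1}=(1-\alpha)\pi_k+\alpha\bar\pi_k$.
3. **Output:** $\widehat\pi$, drawn uniformly from $\pi_0,\dots,\pi_{K-1}$.

When $\mathcal F$ is convex, each fit is a convex program.

**Assumption 2 (Function class).** $\mathcal F$ is a compact set of functions into $[0,B]$. For some $d\ge1$, its sup-norm covering numbers satisfy $\log(2\mathcal N(1/N))\le d\log N$ for all $N\ge2$.

The approximation error of the class is
$$\epsilon_{\mathcal F}=\sup_\pi\inf_{f\in\mathcal F}\,[v^\pi(\mu)-J(\pi,f)].$$
If every $q^\pi$ is within $\delta\le1/(6H)$ of $\mathcal F$ in sup norm, then $|\Delta_T|\le3T\delta$ and (5) give $\epsilon_{\mathcal F}=O(H^2\delta^2)$.

**Assumption 3 (Coverage of the saddle point).** The normalized discounted state occupancy $d^\star$ of $(\pi^\star,\widehat P^{\pi^\star})$, started from $\rho$, satisfies $d^\star\le C^\star\mu$.

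### 5.2 Sample Complexity

**Theorem 5.** Let Assumption 2 hold.

1. Suppose $q^\pi\in\mathcal F$, $N\ge2$ and $N\ge d\log N$. Let $\widehat v$ be one minus the minimal average loss on $N$ episodes. Then
$$\mathbb E|\widehat v-v^\pi(\mu)|\le C_BH\Big(\frac{d\log N}{N}\Big)^{1/\max\{2,\,1+B\}}.$$
2. Let Assumption 3 hold, let $\varepsilon\in(0,1]$, and put $\Lambda=H|\mathcal A|C^\star/\varepsilon$. There is a universal constant $c$ such that, if $\epsilon_{\mathcal F}\le\Lambda^{-c}/C_B$, Algorithm 1 with suitable parameters achieves
$$\mathbb E\big[V^\star(\rho)-V^{\widehat\pi}(\rho)\big]\le\varepsilon$$
using at most $C_B\Lambda^{c(1+B)}\,d\log(2d)$ episodes.

**Remark 2 (Comparison and Discussions).** Neither bound involves $|\mathcal S|$. The offline guarantees of Zhang et al. (2024) and Panaganti et al. (2024) for the KL penalty require Bellman completeness and coverage of all policies under a family of perturbed models. Theorem 5 replaces these with realizability, which is preserved when $\mathcal F$ is enlarged, and coverage of one occupancy. In exchange it uses on-policy episodes, so it is not an offline result.

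**Remark 3 (The exponent must grow with $B$).** For $B\le1$, part 1 gives the rate $N^{-1/2}$ up to a logarithm. For large $B$ this rate is impossible. When $H\ge4$, estimating $v^\pi(\mu)$ with expected error $\varepsilon\to0$ takes $\Omega_B(\varepsilon^{-B/6})$ trajectories, even with a realizable class of two functions (Appendix F.3).

## 6 Conclusions and Discussions

Within the families studied here, a benign Markov risk landscape is exceptional: it occurs for expectiles and for KL reweighting followed by transport. For soft RMDPs, the KL penalty has a further distinction, since its value can be maximized and certified from nominal trajectories.

Several limitations remain. The classification assumes continuity and locality. For measures that are neither law-invariant coherent nor generated by a jointly convex penalty, we give only criterion (3). The polynomial in Theorem 5 has large degree, and we have not optimized it.

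## A More Related Works

**Characterizations of risk measures.** Expectiles are known to be the elicitable law-invariant coherent measures (Weber, 2006; Ziegel, 2016). Lemma 3 is a one-sided version of that characterization. The new content of Theorem 1 is the link to the policy landscape and the size of the traps. Embrechts et al. (2021) single out entropic risk as both elicitable and Bayes, which is the closest precedent for Theorem 2. The parallel level set step in that theorem belongs to the convexifiability problem of de Finetti (1949). The converse in Theorem 4 rests on the link between time consistency and entropic risk (Kupper and Schachermayer, 2009). It also uses a standard collision argument, as in Frongillo et al. (2018). Definition 2 follows the untrusted advice model of Chiesa and Gur (2018).

**Variational formulas.** Theorem 3 draws on discounted path entropy (Hansen et al., 2006), the variational form of KL divergence (Nguyen et al., 2010), and a telescoping substitution like that of DualDICE (Nachum et al., 2019). Its interpretation is related to indifference pricing (Musiela and Zariphopoulou, 2004) and to the return decomposition of Pan and Schölkopf (2024).

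**Sample-based robust learning.** Tamar et al. (2014) require a condition that makes the projected robust operator a contraction. Zhou et al. (2023) design uncertainty sets suited to actor-critic methods. Wang et al. (2023) approximate the worst kernel by drawing several successors from the same state. Recent risk-sensitive actor-critic methods include those of Granados and Pacheco (2026) and Luo and Delage (2026). Mortensen and Talebi (2025) show that exponential dependence on $B$ is necessary even with a generative model.

## B Proof of Lemma 1 and of Gradient Domination

The operator $\mathcal T^\pi$ is a monotone contraction. Hence $\mathcal T^\pi V\ge V$ implies $W^\pi\ge\mathcal T^\pi V$, and likewise with both inequalities reversed. We call this *comparison*. Write $P_t=(1-t)P_0+tP_1$ and $h(t)=U(P_t,V)$.

*Proof of Lemma 1.* Assume (3) and let $\pi$ be suboptimal. By comparison, $[\mathcal T^{\pi'}W^\pi](s)>W^\pi(s)$ for some $s$ and $\pi'$. Move $\pi$ toward $\pi'$ at $s$ only. By (3) and comparison, every such move raises the value at $s$ strictly and lowers it nowhere. So $\pi$ is not a local maximizer.

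Conversely, suppose $h(t)\le h(0)<h(1)$ for some $t\in(0,1)$. There is $a<t$ such that $h\le h(a)<h(1)$ on $[a,t]$:

- If $\max_{[0,t]}h<h(1)$, take the first maximizer on $[0,t]$.
- Otherwise, fix $c\in(h(t),h(1))$ and take the last point of $[0,t]$ at which $h=c$.

Let $X$ be the union of the cells charged by $P_0,P_1$. Shift $V$ and choose $\gamma$ so that $0\le V\le\gamma H$ on $X$. Give each $s\in X$ reward zero and send it deterministically into its own new cell. The states of that cell are absorbing with reward $V(s)/(\gamma H)$. Then $W^\pi=V$ on $X$.

Add one more cell, whose states have reward zero and two actions with laws $P_a$ and $P_1$. There $W^\pi(s)=\gamma h(a+(1-a)\pi(1|s))$. Always choosing $P_a$ is a local maximizer that is not global. ∎

**Lemma 2.** Expectiles of index $k$ are gradient dominated with $\kappa=k$. Measures of the form (4) are gradient dominated with $\kappa=1+\beta H$.

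*Proof.* Let $0\le V\le H$ and $A=h(1)-h(0)\ge0$. We claim that
$$h(t)-h(0)\ge tA/\kappa.\tag{6}$$
For an expectile, put $F_t(m)=\mathbb E_{P_t}[(V-m)_+-k(V-m)_-]$. Its slopes lie in $[-k,-1]$, and $F_t(h(0))=tF_1(h(0))\ge tA$. This gives (6). For (4),
$$h(t)-h(0)=-\beta^{-1}\log\big(1-t(1-e^{-\beta A})\big)\ge\frac{tA}{1+\beta A},$$
and $A\le H$. The case $\beta=0$ is linear.

Let $\pi'$ maximize $\mathcal T^{\pi'}W^\pi$ at every state, and put $g=\mathcal T^{\pi'}W^\pi-W^\pi\ge0$. Comparison with $W^\pi+H\|g\|_\infty$ gives $W^\star-W^\pi\le H\|g\|_\infty$. By (6) and comparison, $W^{(1-t)\pi+t\pi'}\ge W^\pi+tg/\kappa$. Since $g(\rho)\ge\rho_{\min}\|g\|_\infty$, inequality (2) follows. ∎

## C Proof of Theorem 1

Part 1 is in Lemma 2. Call a finitely supported law $\nu$ *acceptable* if $U(\nu)\ge0$.

**Lemma 3.** If $U$ is law-invariant and coherent, and mixtures of acceptable laws are acceptable, then $U$ is an expectile.

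*Proof.* Let $k$ be the infimum of $\mathbb EX_+/\mathbb EX_-$ over acceptable $X$ with $\mathbb EX_->0$. Such $X$ exist by continuity, and $k\ge1$ by (1). Every acceptable $Y$ satisfies $\mathbb EY_+\ge k\,\mathbb EY_-$.

We show that strict inequality implies acceptability. We may assume $\mathbb EY_->0$. Choose an acceptable $X$ whose ratio is below that of $Y$, and shrink $Y_+$ until the ratios agree. By (1), conditioning $X$ on $\mathbf 1\{X>0\}$ lets us assume that $X$ takes two values $a>0>-b$.

For large $\lambda$, spread each positive atom of $Y$ onto $\{0,\lambda a\}$ and each negative atom onto $\{0,-\lambda b\}$, preserving its mean. Because the ratios agree, the resulting law is
$$w\,\mathrm{Law}(\lambda X)+(1-w)\delta_0,\qquad w=\frac{\mathbb EY_+}{\lambda\,\mathbb EX_+}\le1.$$
This mixture is acceptable, so $Y$ is acceptable by (1). Applying both implications to $Y-m$ shows that $U(Y)$ is the expectile of index $k$. ∎

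**Step 1: A one-step trap.** Suppose $U$ is not an expectile. By Lemma 3, there are acceptable laws $\mu_0,\mu_1$ and a mixture $\mu_t$ with $U(\mu_t)<0$. Raising the atoms slightly makes them rational and preserves these facts.

Choose a rational $c\in(U(\mu_t),0)$, and let $a$ be the last point of $[0,t]$ with $U(\mu_a)=c$. Shift $\mu_a$ and $\mu_1$ by $-c$ and clear denominators. This gives laws $\nu_0,\nu_1$ on $\{-K,\dots,K\}$ and $\lambda_0\in(0,1)$ such that
$$U(\nu_0)=0,\qquad U(\nu_1)>0,\qquad U((1-\lambda)\nu_0+\lambda\nu_1)<0\quad(0<\lambda\le\lambda_0).\tag{7}$$

**Step 2: A ladder.** Let $\zeta\sim\nu_1$. Since $(1-e^{-\alpha\zeta})/\alpha\to\zeta$ uniformly, we can fix $\alpha>0$ with $c_0=U(1-e^{-\alpha\zeta})>0$. Put $\eta=\varepsilon/3$. Choose integers $x_0\ge K$ with $e^{-\alpha(x_0-K)}\le\eta$, and $L\ge(x_0+K)/\eta$.

The states are $0,\dots,L$, with $r(x)=x/L$. States outside $[K,L-K]$ are absorbing. Elsewhere, action $i\in\{0,1\}$ adds a step drawn from $\nu_i$. Add copies of $x_0$, with the same reward and outgoing transitions, until they form a fraction at least $1-\eta$ of all states. Let $\rho$ be uniform, and let $\pi_i$ always play action $i$.

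By (7) and homogeneity, $W^{\pi_0}(x)=Hx/L$. Hence $W^{\pi_0}(\rho)\le2\eta H$.

Identify a policy with its probabilities $\lambda(x)$ of playing action 1 at the non-absorbing states. If all $\lambda(x)\le\lambda_0$, then $\mathcal T^\pi W^{\pi_0}\le W^{\pi_0}$, strictly wherever $\lambda(x)>0$. By comparison, $\lambda=0$ is the unique maximizer in this box.

**Step 3: The optimal value.** Let $\varphi(x)=H(1-\eta-e^{-\alpha(x-K)})$. At absorbing states, $r\ge(1-\gamma)\varphi$. At the other states,
$$\mathcal T^{\pi_1}\varphi-\varphi\ge-1+\gamma Hc_0e^{-\alpha L},$$
which is nonnegative for large $H$. Thus $W^{\pi_1}\ge\varphi$. Since also $W^{\pi_1}\ge0$, we get $W^{\pi_1}(\rho)\ge(1-\eta)(1-2\eta)H\ge(1-\varepsilon)H$.

**Step 4: The uniform policy.** The objective is continuous in $\lambda$. Its maximum over the compact set $\{\max_x\lambda(x)=\lambda_0\}$ is therefore strictly below $W^{\pi_0}(\rho)$. Add copies of action 0 until the uniform policy lies inside the box and has value above that maximum. A continuous path from it with nondecreasing value cannot leave the box. ∎

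## D Proof of Theorem 2

The next lemma is the classical theorem on quasi-arithmetic means (Hardy et al., 1952), adapted to finite supports. We say that $F$ has the *substitution property* if $F(\nu)=F(\nu')$ implies $F(t\nu+(1-t)\omega)=F(t\nu'+(1-t)\omega)$ for all $t$ and $\omega$.

**Lemma 4.** Let $F$ be a translation-equivariant functional on finitely supported laws on $\mathbb R$, with $F(\delta_z)=z$ and the substitution property. Suppose $h(t)=F((1-t)\delta_a+t\delta_b)$ is continuous and nondecreasing whenever $a<b$. Then $F=\mathrm{Ent}_\beta$ for some $\beta\in\mathbb R$.

*Proof.* Suppose $h$ is constant on an interval $I$. By substitution it is constant on $\lambda I+(1-\lambda)w$ for all $\lambda,w\in[0,1]$. Then it is locally constant on $(0,1)$, contradicting continuity and $h(0)\ne h(1)$. So $u=h^{-1}$ exists.

Substituting $(1-u(z))\delta_a+u(z)\delta_b$ for each atom $z$ gives $F(\nu)=u^{-1}(\int u\,d\nu)$ on $[a,b]$. Two-point laws determine such a $u$ up to an affine map, so one continuous increasing $u$ works on all of $\mathbb R$. Translation equivariance gives $u(z+c)=A(c)u(z)+C(c)$. The continuous strictly monotone solutions of this equation are affine images of $z$ or of an exponential (Aczél, 1966). ∎

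Lemma 2 gives (c)⇒(b), and (b)⇒(a) is immediate. Assume (a). Joint convexity of $D$ makes $U(\cdot,V)$ convex.

**Step 1: $U(\cdot,V)$ is constant or strictly monotone on each segment.** If $h(0)<h(1)$, then (3) and convexity make $h$ strictly increasing. If $h(0)=h(1)$, convexity gives $h\le h(0)$. If also $h(t)<h(0)$, some $a\in(0,t)$ has $h(t)<h(a)<h(1)$, which violates (3) on $[a,1]$.

**Step 2: $U(\cdot,V)$ has the substitution property.** Let $U(P,V)=U(P',V)=a$ and $U(R,V)=b$. On the triangle $x,y\ge0$, $x+y\le1$, define
$$G(x,y)=U(xP+yP'+(1-x-y)R,\,V).$$
We need $G(t,0)=G(0,t)$. Step 1 settles the case $a=b$, so assume $a\ne b$.

For $c$ strictly between $a$ and $b$, there are unique $x(c),y(c)\in(0,1)$ with $G(x(c),0)=G(0,y(c))=c$. Both are continuous in $c$ and tend to 1 as $c\to a$. Put
$$k(c)=y(c)/x(c),\qquad\Gamma(x,c)=y(c)-k(c)x.$$
By Step 1, $G=c$ on the segment $y=\Gamma(x,c)$, and $G$ is strictly monotone along each ray from the origin. Thus $\{G\le c\}$ is the part of the triangle below this segment if $b<a$, and above it if $b>a$.

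Fix a compact interval $I$ of such $c$, and let $x_0=\min_Ix(c)$. Convexity of $G$ now shows that $\Gamma$ is concave on $[0,x_0]\times I$ if $b<a$, and convex if $b>a$. Changing sign if necessary, take it to be convex.

For interior $c$, let $\xi(c)$ be the second coordinate of a subgradient at $(x_0/2,c)$. Since $\Gamma$ is affine in $x$, for $c<c'$ and every $x\in[0,x_0]$,
$$\xi(c)(c'-c)\le\Gamma(x,c')-\Gamma(x,c)\le\xi(c')(c'-c).$$
Comparing $x=0$ with $x=x_0$ gives
$$x_0|k(c')-k(c)|\le(\xi(c')-\xi(c))(c'-c).$$
Apply this on $n$ equal subintervals and sum. The right side is divided by $n$, so $k$ is constant. Its limit at $a$ is 1. Hence $x(c)=y(c)$, as required.

**Step 3: Reduction to laws.** Given $(P,V)$, choose a cell not charged by $P$ for each value $z$ taken by $\widetilde V$ on the support of $P$. Redefine $V$ to equal $z$ on that cell. By locality, this changes neither $U(P,V)$ nor $\widetilde V$ on the support.

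Step 2 lets us move each atom of $P$ to a fixed state of its corresponding cell without changing $U$. Two pairs $(P,V)$ giving the same law of $\widetilde V$ can be moved to the same cells. By locality, $U(P,V)=F(\text{law of }\widetilde V\text{ under }P)$ for a single functional $F$.

Steps 1 and 2 and Assumption 1 verify the hypotheses of Lemma 4. So $F=\mathrm{Ent}_\beta$, and convexity in $P$ forces $\beta\ge0$. ∎

## E Proof of Theorems 3 and 4

Write $v=v^\pi$, $q=q^\pi$, $w=f-q$ and $L_t=e^{S_t^q}$.

### E.1 Proof of Theorem 3

The Bellman equation gives
$$\frac{\widehat P^\pi_{s,a}(s')}{P_{s,a}(s')}=\exp\Big(\frac{q(s,a)-\beta r(s,a)}{\gamma}-v(s')\Big).$$
So $L_T$ is the density of worst-case episodes with respect to nominal episodes, and $\mathbb Ee^{S_T^f}=\widehat{\mathbb E}e^{\Delta_T}$.

The adversary changes neither the policy nor the law of $T$. Since $\Pr(T>i)=\gamma^{i+1}$,
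$$\widehat{\mathbb E}\Delta_T=\sum_{i\ge0}\Big(\gamma^i\,\widehat{\mathbb E}w(s_i,\pi)-\gamma^{i+1}\,\widehat{\mathbb E}w(s_{i+1},\pi)\Big)=\mathbb Ew(s_0,\pi).\tag{8}$$
Therefore $v(\mu)-J(\pi,f)=\widehat{\mathbb E}e^{\Delta_T}-1-\mathbb Ew(s_0,\pi)$, which is (5). ∎

### E.2 A moment bound

**Lemma 5.** Let $\bar B=\max\{B,1\}$ and $\theta=1/(\bar B-1/5)$. In every MDP and for every policy,
$$\mathbb EL_T^{1+\theta}\le1+5B.$$
Consequently $Y=1+5TL_T$ satisfies $\|Y\|_p\le C_BH$ for $p=1+1/\bar B$.

*Proof.* Put $\varphi(z)=z+1/5$ and $\psi(x)=x^{1+\theta}\varphi(-\log x)$. Then
$$\psi''(x)=x^{\theta-1}\big[\theta(1+\theta)\varphi(-\log x)-(1+2\theta)\big].$$
Since $\theta\le5/4$, we have $1/\theta+1/(1+\theta)\ge\bar B+1/5$. So $\psi$ is concave on $[e^{-B},1]$.

Let $z_a=-\log\mathbb E_{P_{s,a}}e^{-v}$. Jensen's inequality gives
$$\mathbb E_{P_{s,a}}\big[e^{(1+\theta)(z_a-v)}\varphi(v)\big]\le\varphi(z_a).$$
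Rewards are nonnegative, so $\gamma\sum_a\pi(a|s)\varphi(z_a)\le\varphi(v(s))-(1-\gamma)/5$. Thus $m_t=\gamma^t\,\mathbb E[L_t^{1+\theta}\varphi(v(s_t))]$ satisfies
$$m_{t+1}\le m_t-\tfrac15(1-\gamma)\gamma^t\,\mathbb EL_t^{1+\theta}.$$
Summing and using $m_0\le B+1/5$ proves the first claim. The second follows from Hölder's inequality, because $p<1+\theta$ and $\|T\|_r\le C_rH$ for every finite $r$. ∎

### E.3 Proof of Theorem 4

**Sufficiency.** For $\beta=0$, average the returns. For $\beta>0$, read the advice as a critic $f$ with values in $[0,B]$. For $M\ge1$, let $\chi(x)=e^x$ on $x\le\log M$, and continue $\chi$ along its tangent beyond that point. Use the statistic
$$Z_f=f(s_0,\pi)+1-\chi(S_T^f).$$
Since $\chi\le\exp$, we have $\mathbb EZ_q\ge v(\mu)$.

The function $\chi$ is convex and nonnegative, so $\chi(S_T^f)\ge L_T(1+\Delta_T)\mathbf 1\{L_T\le M\}$. Using (8) and $|\Delta_T|\le3BT$, for every $f$,
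$$\mathbb EZ_f\le v(\mu)+\mathbb E\big[L_T(1+3BT)\mathbf 1\{L_T>M\}\big].$$
By Lemma 5, Hölder's inequality and $\Pr(L_T>M)\le1/M$, the last term is at most $\beta\varepsilon/2$ for some $M=M(B,H,\varepsilon)$. Also $0\le\chi(S_T^f)\le M(1+2BT)$, so the variance of $Z_f$ is bounded in terms of $B,H,\varepsilon$. By Chebyshev's inequality, the average of sufficiently many copies of $Z_f/\beta$ satisfies Definition 2.

**Necessity.** Suppose $U$ is not $\mathrm{Ent}_\beta$ for any $\beta\ge0$. Inequality (1) excludes $\beta<0$, so by Lemma 4 the substitution property fails. Hence there are finitely many weights $p_i$ and finitely supported laws $\nu_i$ with
$$a:=U\Big(\sum_ip_i\nu_i\Big)\ \ne\ b:=U\Big(\sum_ip_i\delta_{U(\nu_i)}\Big).$$
Shift the atoms to be nonnegative and put $g=|a-b|$.

Consider MDPs with one action. The start state moves to a middle state $(i,j)$, $j\le n$, with probability $p_i/n$. Each middle state moves to an absorbing state $z$ with reward $(1-\gamma)z$. All other rewards vanish. Define a base model and a random model by their transitions at the middle states.

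- If $b<a$, the base model uses $\sum_ip_i\nu_i$ everywhere. The random model gives each middle state, independently, the law $\nu_k$ with probability $p_k$.
- If $b>a$, the base model uses $\nu_i$ at $(i,j)$. The random model gives $(i,j)$, independently, the law $\delta_z$ with $z\sim\nu_i$.

Ignoring the two discount factors, the base value is $\max\{a,b\}$. By the law of large numbers and continuity, the random value tends in probability to $\min\{a,b\}$ as $n\to\infty$. Fix $\gamma$ so close to 1 that the rewards lie in $[0,1]$ and discounting changes every such value by at most $g/8$.

Suppose a certifier with $\varepsilon=g/4$ uses $N$ trajectories. Choose $n\ge10N^2$ so large that the random value is at most $\min\{a,b\}+g/4$ with probability at least $0.9$. At each middle state, the mean of the random law is the base law. So the two data distributions agree unless a middle state repeats, and their total variation distance is at most $0.1$.

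Supply the advice that works for the base model. The event $Z\ge\max\{a,b\}-3g/8$ has probability at least $2/3$ under the base model. By condition 1 of Definition 2, it has probability at most $1-0.9\cdot\tfrac23=0.4$ under the random model. This is a contradiction. ∎

## F Proof of Theorem 5

Let $\widehat d^\pi$ be the normalized discounted occupancy of $(\pi,\widehat P^\pi)$ from $\mu$. Let $\mathbb P_N$ denote the average over $N$ episodes, and $\mathbb P$ the corresponding population mean.

### F.1 The critic

**Step 1: A minorant of the excess loss.** Put $m(x)=\min\{x^2,|x|\}$. Then $e^x-1-x\ge m(x)/3$, so
$$\ell_f-\ell_q\ \ge\ G_f:=L_T\Delta_T+\tfrac13L_T\,m(\Delta_T)-w(s_0,\pi).$$
By (8), $\mathbb PG_f=\tfrac13\widehat{\mathbb E}\,m(\Delta_T)\ge0$. Since $m$ is 2-Lipschitz and $\gamma\ge1/2$,
$$|G_f-G_{f'}|\le Y\|f-f'\|_\infty,\qquad |G_f|\le BY.$$

**Step 2: Uniform convergence.** Let $u=d\log N/N\le1$. Replacing $\mathcal F$ by a $1/N$-net costs at most $2\mathbb EY/N$ in expected uniform deviation. Split each $G_f$ according to whether $Y$ exceeds $M=\|Y\|_pu^{-1/p}$.

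The part with $Y>M$ contributes at most $2B\|Y\|_p^pM^{1-p}$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the other part contributes at most $2B\sqrt{2u\|Y\|_p^pM^{2-p}}$. Both terms are $O(B\|Y\|_pu^{1-1/p})$. Lemma 5 therefore gives
$$\mathbb E\sup_{f\in\mathcal F}|(\mathbb P_N-\mathbb P)G_f|\le\epsilon_N:=C_BHu^{1/(1+\bar B)}.\tag{9}$$

Let $\widehat f$ minimize the empirical loss. If $q\in\mathcal F$, then
$$0\le\mathbb P_N(\ell_q-\ell_{\widehat f})\le(\mathbb P-\mathbb P_N)G_{\widehat f}.$$
The same truncation, with envelope $L_T+B$, bounds $\mathbb E|(\mathbb P_N-\mathbb P)\ell_q|$ by $C_Bu^{1-1/p}$. Since $1-\mathbb P\ell_q=v(\mu)$, part 1 follows.

In general, $\mathbb P_NG_{\widehat f}\le\mathbb P_N(\ell_f-\ell_q)$ for each fixed $f\in\mathcal F$. Taking expectations and using (9),
$$\mathbb E\big[\mathbb PG_{\widehat f}\big]\le\epsilon_0:=\epsilon_N+\epsilon_{\mathcal F}.\tag{10}$$

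**Step 3: From the loss to the Q-function.** Let $x_t=\gamma^t\,\widehat{\mathbb E}|w(s_t,a_t)|$. The identity
$$w(s_t,a_t)=\gamma(\Delta_{t+1}-\Delta_t)+\gamma w(s_{t+1},\pi)$$
gives $x_t\le\gamma^{t+1}\widehat{\mathbb E}(|\Delta_{t+1}|+|\Delta_t|)+x_{t+1}$. Iterating yields $x_t\le2H\,\widehat{\mathbb E}|\Delta_T|$. Also $x_t\le B\gamma^t$. Taking the geometric mean of these bounds and summing,
$$\mathbb E_{s\sim\widehat d^\pi,\,a\sim\pi}|w(s,a)|=(1-\gamma)\sum_tx_t\le\sqrt{8BH\,\widehat{\mathbb E}|\Delta_T|}.$$
Now use $|x|\le\sqrt{m(x)}+m(x)$, inequality (10) and Jensen's inequality. If $\epsilon_0\le1$,
$$\mathbb E\Big[\mathbb E_{s\sim\widehat d^\pi,\,a\sim\pi}|\widehat f-q|\Big]\le\zeta:=\sqrt{40BH}\;\epsilon_0^{1/4}.\tag{11}$$

### F.2 The actor

**Step 4: Comparison with the saddle point.** Let $g^\pi(s)=\max_aq^\pi(s,a)-v^\pi(s)$ and $y=e^{v^\star-v^\pi}\in[1,e^B]$. Write $\widehat P^\star$ for the state kernel of $(\pi^\star,\widehat P^{\pi^\star})$. The Bellman equations give
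$$\log y\le g^\pi+\gamma\log\widehat P^\star y.$$
Hence $ye^{-g^\pi}\le(\widehat P^\star y)^\gamma\le1+\gamma\widehat P^\star(y-1)$, and so
$$y-1\le e^Bg^\pi+\gamma\widehat P^\star(y-1).$$
Iterate, and use $\log y\le y-1$ and $\widehat d^\pi\ge\mu/H$:
$$v^\star(\rho)-v^\pi(\rho)\le He^B\,\mathbb E_{d^\star}g^\pi\le H^2e^BC^\star\,\mathbb E_{\widehat d^\pi}g^\pi.\tag{12}$$

**Step 5: Improvement in one step.** Let $\pi'=(1-\alpha)\pi+\alpha\bar\pi$ and $A(s)=q^\pi(s,\bar\pi)-v^\pi(s)\in[-B,B]$. Since $\widehat P^{\pi'}$ is the minimizing kernel for $v^{\pi'}$, we have $q^{\pi'}-q^\pi\ge\gamma\widehat P^{\pi'}(v^{\pi'}-v^\pi)$. Thus
$$v^{\pi'}(\mu)-v^\pi(\mu)\ge\alpha H\,\mathbb E_{\widehat d^{\pi'}}A.$$

Contraction gives $\|v^{\pi'}-v^\pi\|_\infty\le\alpha BH$. Two exponential tilts whose exponents differ by at most $\delta$ are within $\delta$ in total variation, as differentiating along the interpolation shows. So the two state kernels are within $\alpha(1+BH)$, and their occupancies are within $\alpha H(1+BH)$. Therefore
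$$v^{\pi'}(\mu)-v^\pi(\mu)\ge\alpha H\big[\mathbb E_{\widehat d^\pi}A-2\alpha BH(1+BH)\big].\tag{13}$$

**Step 6: Summation.** At iteration $k$,
$$A(s)\ge g^{\pi_k}(s)-\xi B-2\max_a|f_k-q^{\pi_k}|(s,a).$$
Every $\pi_k$ gives each action probability at least $\xi/|\mathcal A|$. By (11), the last term has mean at most $2|\mathcal A|\zeta/\xi$. Summing (13) and using $0\le v^\pi\le B$,
$$\frac1K\sum_{k<K}\mathbb E\big[\mathbb E_{\widehat d^{\pi_k}}g^{\pi_k}\big]\le\frac{B}{\alpha HK}+\xi B+2\alpha BH(1+BH)+\frac{2|\mathcal A|\zeta}{\xi}.$$
Set
$$\omega=\frac{\varepsilon Be^{-B}}{H^3C^\star},\qquad\xi=\frac{\omega}{4B},\qquad\alpha=\frac{\omega}{8BH(1+BH)},\qquad K=\Big\lceil\frac{4B}{\alpha H\omega}\Big\rceil.$$
Each of the first three terms is at most $\omega/4$. So is the fourth, provided $\epsilon_0\le\omega^8/(C_BH^2|\mathcal A|^4)$. By (9), this holds under the stated bound on $\epsilon_{\mathcal F}$ with $N\le C_B\Lambda^{O(1+B)}d\log(2d)$. Also $K\le C_B\Lambda^{O(1)}$. Dividing (12) by $\beta=B/H$ proves part 2. ∎

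### F.3 Proof of Remark 3

Take a chain $0,\dots,n$ with zero rewards and one action, started at 0. Each state before $n$ advances with probability $\lambda$, and otherwise moves to an absorbing state with reward 1. The scaled values obey the increasing concave recursion
$$\Phi(x)=-\gamma\log\big(\lambda e^{-x}+(1-\lambda)e^{-B}\big).$$
Choose $\lambda$ so that $\Phi(B/2)=B/2$. Then $\lambda\le e^{-\beta/2}$, and for $H\ge4$,
$$\Phi'(B/2)=\gamma\Big(1-\frac{e^{\beta/(2\gamma)}-1}{e^{B/2}-1}\Big)\ge2\gamma-1\ge e^{-3/H}.$$

Consider two models. In one, state $n$ moves to an absorbing state with reward $1/(2\gamma)$. In the other, it moves to an absorbing state with reward 0. Its scaled value is $B/2$ or $0$, so by concavity the initial values differ by at least $\tfrac B2e^{-3n/H}$.

Take the largest $n$ for which this bound is at least $8\varepsilon$. A trajectory reaches state $n$ with probability at most $e^{-\beta n/2}\le C_B\varepsilon^{B/6}$, and the data from the two models agree otherwise. If $N\le\varepsilon^{-B/6}/(2C_B)$, the expected errors of any estimator in the two models sum to at least $4\varepsilon$. The two Q-functions form the required class. ∎
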